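\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\centerline{\Large\bf The Value of One More Message:}
\centerline{\Large\bf Bounded Round Information Complexity of Quantum Gates}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Two parties with shared entanglement want to apply many copies of a gate using $M$ messages. We ask exactly how much communication each additional message saves. The optimal rate is given by Touchette's $M$-message quantum information complexity, an infimum over protocols of unbounded dimension.

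For fermionic Gaussian (matchgate) unitaries on Gaussian inputs, we prove that Gaussian protocols are optimal at zero error for every $M\ge2$. For $M\ge3$, the same value is the amortized communication at vanishing error. The proof combines the additivity of information cost with a central limit theorem that is uniform in the quantum side information.

We apply this to the gate $\diag(1,1,1,e^{2i\theta})$ on the maximally mixed input. We find its three-message complexity in closed form at every angle. For each $M\ge3$, its $M$-message complexity is asymptotic to $\frac{\pi\theta}{4\ln2}\sec\frac{\pi}{M}$ qubits as $\theta\to0$. For $0<\theta<\frac\pi2$, no finite number of messages is optimal.
\end{abstract}

\section{Introduction}

Touchette \cite{Tou14} defined the quantum information complexity of a bipartite channel on an input state, and proved that it equals the amortized quantum communication complexity. His theorem has two features that matter here. It covers tasks with quantum inputs and outputs, such as applying a gate. It also holds separately for each number $M$ of messages. Every gate thus has a sequence of optimal rates, one for each $M$. What is this sequence?

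For functions, the dependence on $M$ has been studied up to constant factors. Ma and Ishwar \cite{MI11} showed that interaction lowers the classical amortized cost of AND. Braverman, Garg, Pankratov and Weinstein \cite{BGPW13} found that its $M$-message information complexity exceeds the limit by $\Theta(1/M^2)$. In the quantum setting, with information measured on the zero inputs of AND, Yao and Zhou \cite{YZ26} recently sharpened \cite{BGKMT15} to obtain the order $\Theta(1/M)$.

For gates, any two-qubit controlled unitary can be implemented with one ebit and one classical bit in each direction \cite{EJPP00}. Weak controlled phases need less entanglement \cite{CDKL01,SS26} and less average communication \cite{Ber07}. The closest work to ours is that of Wakakuwa, Soeda and Murao. They found the asymptotic cost of a bipartite unitary with two classical messages, assuming error $o(n^{-4})$ on $n$ copies, and gave a lower bound for arbitrary protocols that is tight for generalized Clifford gates \cite{WSM17}. They also showed that more rounds can lower the entanglement cost \cite{WSM19}. We know of no earlier exact value with three or more messages for a non-Clifford controlled phase.

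The obstacle is that the states held between messages are arbitrary and have no dimension bound. Their entropies enter the cost with alternating signs, so a maximum entropy principle cannot identify the best ones. We overcome this for all free-fermion gates.

\section{Overview of Results}

Call a protocol Gaussian if the joint state of Bob and the reference is, after each message, a fermionic Gaussian state. Our main result, Theorem~\ref{th:main}, concerns a Gaussian unitary on a Gaussian input. It says that Gaussian protocols with $M$ messages approach the least information cost of all exact $M$-message protocols. The complexity becomes an optimization over matrix functions of one real variable.

Write $Q_M(\theta)$ for the zero-error $M$-message complexity of $\diag(1,1,1,e^{2i\theta})$ on the maximally mixed input. For $0<\theta<\frac\pi2$ we obtain $Q_2(\theta)=1$ and
\begin{align}
Q_3(\theta)&=\frac1{\ln2}\left[\Big(\frac\pi2-\theta\Big)\tan\theta+\ln\frac2{\sin\theta}-\frac{\ln\cot(\theta/2)}{\cos\theta}\right],\label{eq:three}\\
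\lim_{\theta\to0}\frac{Q_M(\theta)}{\theta}&=\frac{\pi}{4\ln2}\,\sec\frac\pi M\qquad(M\ge3).\label{eq:sec}
\end{align}
So for a weak gate, three messages cost twice the large-$M$ limit of (\ref{eq:sec}), four cost $\sqrt2$ times that limit, and every further message helps. The same secant law holds for all weak Gaussian gates on the maximally mixed input. At a fixed angle in this range, we prove that $Q_M(\theta)$ never reaches its limit. For example, the controlled-$S$ gate costs $1$ qubit with two messages and about $0.835$ with three, and the limit is about $0.730$.

To prove the main theorem, we run $n$ copies of a nearly optimal protocol and rotate the $n$ references into collective modes. The additivity argument of \cite[Lemma 4]{Tou14} splits the result into $n$ protocols with the same number of messages. All of them must be nearly optimal, and the first is nearly Gaussian. Rotations and central limits are a known route to Gaussian optimality \cite{Lie90,WGC06,GN14}, and the fermionic central limit theorem goes back to Hudson \cite{Hud73}. Here the protocol has to be chosen after $n$. The new ingredient is therefore convergence of the mutual information at a speed that does not depend on Bob's system at all.

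\paragraph{Organization.}
Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:walk} recasts protocols as sequences of states. Section~\ref{sec:def} states the main theorem and Section~\ref{sec:proof} proves it. Section~\ref{sec:gates} contains the applications.

\section{Preliminaries}\label{sec:prel}

\subsection{Quantum Information Theory}

All systems are finite-dimensional and entropies are in bits. We use data processing, Stinespring dilation and Uhlmann's theorem. We also use that $H(R|B)$ is continuous in trace norm, with a modulus that depends only on $\dim R$ \cite{Win16}.

\subsection{Fermionic Modes}

The facts in this subsection are standard \cite{AM03,Bra05}. A line of $n$ qubits, or modes, carries the Majorana operators $c_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $c_{2j}=Z_1\cdots Z_{j-1}Y_j$, and the parity $\Theta=Z_1\cdots Z_n$. An operator is even or odd if it commutes or anticommutes with $\Theta$. A channel is \emph{covariant} if it intertwines conjugation by the input and output parities.

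Even states on disjoint sets of modes have a product state, whose entropy is the sum of their entropies. A covariant channel $\Phi$ can be applied to any subset of the modes. In the Heisenberg picture it sends $aY$ to $a\Phi^*(Y)$, where $a$ belongs to the algebra of the other modes. If the subset comes last in the line, this is the ordinary channel $\mathrm{id}\otimes\Phi$.

The covariance of a state $\omega$ is the imaginary Hermitian matrix $G$ with $\omega(c_ac_b)=\delta_{ab}+G_{ab}$. An even state is \emph{Gaussian} if it obeys Wick's theorem. Each such $G$ with $\|G\|\le1$ belongs to exactly one Gaussian state. Products and marginals of Gaussian states are Gaussian, and Gaussian states have Gaussian purifications. A unitary is Gaussian if $U^\dagger c_aU=\sum_bO_{ab}c_b$ for some $O\in SO(2n)$, and every such $O$ occurs.

If $G$ has eigenvalues $\pm\nu_j$, the entropy of the Gaussian state is the sum of the binary entropies of $\frac{1+\nu_j}2$. Comparing power series in $\nu_j$ gives
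\begin{align}\label{eq:ent}
H=n+\frac1{2\ln2}\int_0^1\ln\det(1+zG)\,\frac{dz}{z^2}.
\end{align}

\subsection{Quantum Communication Model}

We use the model of \cite{Tou14}. The input $\rho$ has a purification $\psi_{RBA}$, and the target is $\phi=U\psi U^\dagger$, where $U$ acts on $BA$. For Gaussian objects the qubits are ordered $R,B,A$. Alice and Bob share an arbitrary pure state, apply arbitrary local unitaries, and alternately send registers $C_1,\dots,C_M$, Alice first. Protocols need not respect parity. The error is the trace norm distance of the output from $\phi$, with $R$ included.

The information cost is $\frac12\sum_jI(C_j;R|D_j)$, where $D_j$ denotes the registers of the receiver of $C_j$. Since the global state is pure, one may condition on the sender's remaining registers instead. The infimum over $M$-message protocols of error at most $\epsilon$ is $QIC^M(U,\rho,\epsilon)$.

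Let $AQCC^M(U,\rho,\epsilon)$ be the asymptotic number of qubits per copy needed to implement many copies with $M$ messages and error at most $\epsilon$ on each copy. Then \cite[Theorem 3]{Tou14} states that
\begin{align}\label{eq:amort}
QIC^M(U,\rho,\epsilon)=AQCC^M(U,\rho,\epsilon)\qquad(\epsilon>0).
\end{align}

\section{A Different Perspective on Protocols for Unitaries}\label{sec:walk}

In this section $U$ and $\rho$ are arbitrary. Alice always holds a purification of the other systems, so it is enough to keep track of Bob and the reference.

\begin{definition}
A \emph{view} is a state $\omega$ on $R$ and some register $B$, with $\omega_R=\psi_R$. We put $I(\omega)=I(R;B)_\omega$. We write $\omega\preceq\omega'$ if a channel on Bob's register maps $\omega'$ to $\omega$. Two views are equivalent if each precedes the other. A \emph{walk} of length $M$ is a sequence of views
\[
\omega_0\preceq\omega_1\succeq\omega_2\preceq\cdots,\qquad \omega_0=\psi_{RB},\quad\omega_M=\phi_{RB}.
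\]
Its cost is $\frac12\sum_j|I(\omega_j)-I(\omega_{j-1})|=\frac12\sum_j(-1)^{j-1}\big(I(\omega_j)-I(\omega_{j-1})\big)$.
\end{definition}

We freely replace views by equivalent ones. Every view precedes the \emph{full} view, in which Bob holds a purification of $R$. Hence walks exist for all $M\ge2$.

\begin{lemma}\label{lem:walk}
$QIC^M(U,\rho,0)$ is the infimum of the cost of walks of length $M$.
\end{lemma}

\begin{proof}
Given an exact protocol, let $\omega_j$ be the state of $R$ and all of Bob's registers after message $j$. The order relations hold, and $|I(\omega_j)-I(\omega_{j-1})|=I(C_j;R|D_j)$. The first view is equivalent to $\psi_{RB}$. Since $\phi$ is pure, the discarded registers are uncorrelated with it, so the last view is equivalent to $\phi_{RB}$.

Conversely, suppose the parties share a purification of $\omega_{j-1}$. If $\omega_j=\Phi(\omega_{j-1})$, Bob applies a Stinespring isometry $V$ of $\Phi$ and sends the environment. If $\omega_{j-1}=\Phi(\omega_j)$, then $V$ maps a purification of $\omega_j$ to a purification of $\omega_{j-1}$. Alice reaches the latter locally, by Uhlmann's theorem. She sends the environment, and Bob inverts $V$. At the end Alice locally converts the global state to $\phi$. Each message has the required cost.
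\end{proof}

\begin{lemma}\label{lem:err}
For $M\ge3$, $\lim_{\epsilon\to0}AQCC^M(U,\rho,\epsilon)=QIC^M(U,\rho,0)$.
\end{lemma}

\begin{proof}
By (\ref{eq:amort}), it suffices to turn the views of a protocol with error $\epsilon$ into a walk at extra cost $o(1)$. Take $\psi_R$ invertible, with dimension $d$ and least eigenvalue $\mu$. After Bob's last unitary, $\omega_M$ is within $\sqrt{2\epsilon}$ of a view $\omega_M'=\phi_{RB}\otimes\xi$.

We first move the error back one step. If $\omega_{M-1}=\Phi(\omega_M)$, replace it by $\Phi(\omega'_M)$. Otherwise $\omega_{M-1}$ is equivalent to an extension of $\omega_M$, and we replace it by a nearby extension of $\omega_M'$, using Uhlmann's theorem. Now only the relation between positions $M-2$ and $M-1$ can fail, and neither is an endpoint. Call these two views $p$ and $v$, where we want $p\succeq v$. There is a channel with $\Phi(p)=v+E$, where $\Tr_BE=0$ and $\|E\|_1\le\delta$, and $\delta\to0$ depends only on $\epsilon$.

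Suppose $E\neq0$. Put $\eta=d\delta/\mu$ and $\sigma=\Tr_R|E|/\|E\|_1$. Then
\[
E\le|E|\le d\,(1\otimes\Tr_R|E|)\le\eta\,\psi_R\otimes\sigma,
\]
so $\chi=\psi_R\otimes\sigma-\frac{1-\eta}\eta E$ is a view. Let $p'$ be $p$ with probability $1-\eta$ and the full view otherwise, with Bob knowing which. Then $p'\succeq p$, and
\[
p'\succeq(1-\eta)\Phi(p)+\eta\chi=(1-\eta)v+\eta\,\psi_R\otimes\sigma=:v'.
\]
Also $v'\preceq v$. Substituting $p',v'$ for $p,v$ gives a walk. By continuity of $H(R|B)$, the cost has changed by $o(1)$, uniformly in the protocol.
\end{proof}

\section{Profiles and Gaussian Protocols}\label{sec:def}

From now on $U$, $\rho$ and $\psi$ are Gaussian. The reference has Majorana operators $\gamma_1,\dots,\gamma_{2r}$ and covariance $G_R$. For $c\in\mathbb C^{2r}$, put $\gamma(c)=\sum_kc_k\gamma_k$.

\begin{definition}
Let $\omega$ be an even view, with $B$ a set of modes. For $-1<z<1$, put
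\[
\ip{Y}{Y'}_z=\tfrac{1+z}2\,\omega(Y^\dagger Y')+\tfrac{1-z}2\,\omega(Y'Y^\dagger).
\]
The \emph{profile} of $\omega$ is the Hermitian matrix function $K_\omega$ given by
\[
c^\dagger K_\omega(z)c=\sup\big\{|\omega(Y^\dagger\gamma(c))|^2:\ Y\text{ odd in the algebra of }B,\ \ip YY_z\le1\big\}.
\]
\end{definition}

Let $\K$ be the set of functions $L^T(1+zG)^{-1}L$, where $L$ is real and $G$ is an imaginary Hermitian contraction of any finite size. Direct sums show that $\K$ is a convex cone. Call $K\in\K$ \emph{admissible} if $1+zG_R-z^2K(z)>0$ on $(-1,1)$, and set
\[
\ell_z(K)=-\ln\det\big(1+zG_R-z^2K(z)\big).
\]
Inequalities between matrix functions are meant at every $z\in(-1,1)$.

\begin{theorem}\label{th:main}
For a Gaussian unitary $U$, a Gaussian input $\rho$ and any $M\ge2$,
\[
QIC^M(U,\rho,0)=\frac1{4\ln2}\,\inf\int_0^1\sum_{j=1}^M\big|\ell_z(K_j)-\ell_z(K_{j-1})\big|\,\frac{dz}{z^2}.
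\]
The infimum is over admissible $K_0\le K_1\ge K_2\le\cdots$ such that $K_0$ and $K_M$ are the profiles of $\psi_{RB}$ and $\phi_{RB}$. Each such sequence is realized, at the indicated cost, by a walk of Gaussian views.
\end{theorem}

By Lemma~\ref{lem:err}, for $M\ge3$ this is also the amortized communication at vanishing error.

\section{Properties of Profiles}\label{sec:proof}

\subsection{Profiles and the order on views}

Write the covariance of a Gaussian view as
\begin{align}\label{eq:block}
G=\begin{pmatrix}G_R&-iL^T\\ iL&G_B\end{pmatrix},\qquad L\text{ real}.
\end{align}

\begin{lemma}\label{lem:prof}
\textup{(a)} A Gaussian view has profile $K=L^T(1+zG_B)^{-1}L$, and its mutual information is
\[
J(K):=\frac1{2\ln2}\int_0^1\big(\ell_z(K)-\ell_z(0)\big)\frac{dz}{z^2}.
\]
The profiles of Gaussian views are exactly the admissible functions.

\textup{(b)} Every even view has the same profile as some Gaussian view.

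\textup{(c)} If a covariant channel on Bob's modes maps an even view $\omega'$ to $\omega$, then $K_\omega\le K_{\omega'}$.
\end{lemma}

\begin{proof}
(a) Bob's Majorana operators $b_a$ have Gram matrix $1+zG_B$ for $\ip\cdot\cdot_z$. Put $Y_c=\sum_ay_ab_a$ with $y=i(1+zG_B)^{-1}Lc$. Then $\ip Y{Y_c}_z=\omega(Y^\dagger\gamma(c))$ whenever $Y$ is linear in the $b_a$. For $W=b_{a_1}\cdots b_{a_k}$ with $k$ odd, and $v$ linear, Wick's theorem gives
\[
\omega(Wv)=\sum_l(-1)^{l-1}\omega(b_{a_l}v)\,\omega(W_l),\qquad
\omega(vW)=\sum_l(-1)^{l-1}\omega(vb_{a_l})\,\omega(W_l),
\]
where $W_l$ omits the $l$-th factor. So the identity holds for all odd $Y$, and the supremum is $\ip{Y_c}{Y_c}_z$. This proves the formula for $K$.

The Schur complement of $1+zG_B$ in $1+zG$ is $1+zG_R-z^2K(z)$. With (\ref{eq:ent}), this gives $I(\omega)=J(K)$. It also shows that $K$ is admissible exactly when $1+zG>0$ on $(-1,1)$, that is, when $\|G\|\le1$. If $G_B$ has odd size, we add one uncorrelated Majorana operator.

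(b) Take a basis $Y_a$ of Bob's odd Hermitian operators, modulo null vectors, that is orthonormal for $\ip\cdot\cdot_0$. The $Y_a$ anticommute with the $\gamma_k$. Hence the matrix of expectations of pairwise products of the family $(\gamma_k,Y_a)$ is $1+G$, with $G$ of the form (\ref{eq:block}). This matrix is positive semidefinite, and so is its complex conjugate $1-G$. Thus $G$ is the covariance of a Gaussian view. Expanding $Y$ in the basis gives $K_\omega=L^T(1+zG_B)^{-1}L$.

(c) If $Y$ is odd, so is $\Phi^*(Y)$. It has the same correlation with $\gamma(c)$, and by the Kadison--Schwarz inequality its norm is no larger.
\end{proof}

For Gaussian views, part (c) has a converse. It is a matrix form of an interpolation theorem for Hilbert couples \cite{Ame03}.

\begin{lemma}\label{lem:comp}
If $\omega,\omega'$ are Gaussian views and $K_{\omega'}\le K_\omega$, then $\omega'\preceq\omega$.
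\end{lemma}

\begin{proof}
Put $N_\pm=1\pm G_B$ and $N'_\pm=1\pm G'_B$. We claim that some matrix $T$ satisfies
\begin{align}\label{eq:T}
TL=L',\qquad TN_\pm T^\dagger\le N'_\pm.
\end{align}
The hypothesis at $z=0$ shows that $TL=L'$ has solutions. The pairs of Hermitian matrices that dominate $(TN_+T^\dagger,TN_-T^\dagger)$ for some solution $T$ form a convex set, which is closed because $N_++N_-=2$. If the claim fails, separation gives $W_\pm\ge0$ with
\begin{align}\label{eq:sep}
\inf_{TL=L'}\sum_\pm\Tr W_\pm TN_\pm T^\dagger>\sum_\pm\Tr W_\pm N'_\pm.
\end{align}
Adding a small multiple of the identity, we may assume $W_\pm>0$. Then $W_\pm=\sum_jw_j^\pm e_je_j^\dagger$ for a common basis $e_j$, not necessarily orthogonal, and numbers $w_j^\pm>0$.

Put $Q_j=w_j^+N_++w_j^-N_-$, and define $Q'_j$ likewise. These are the same positive multiple of $1+zG_B$ and $1+zG_B'$, for some $|z|<1$. So $L'^TQ_j'^{-1}L'\le L^TQ_j^{-1}L$, and hence $L'^TQ_j'^{-1/2}=L^TQ_j^{-1/2}V_j$ for a contraction $V_j$. Define $T$ by $T^\dagger e_j=Q_j^{-1/2}V_jQ_j'^{1/2}e_j$. Then $TL=L'$ and $e_j^\dagger TQ_jT^\dagger e_j\le e_j^\dagger Q'_je_j$. Summing over $j$ contradicts (\ref{eq:sep}).

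The solutions of (\ref{eq:T}) form a convex set closed under complex conjugation, so we may take $T$ real. Put $D=(1-TT^T)^{1/2}$. Then (\ref{eq:T}) says that $\pm(G_B'-TG_BT^T)\le D^2$. Hence $G'_B=TG_BT^T+DG_0D$ for some covariance $G_0$. Bob appends a Gaussian state with covariance $G_0$, applies a Gaussian unitary whose matrix has first rows $(T\ D)$, and keeps the corresponding modes. One spare mode suffices to fix the determinant. The result is $\omega'$.
\end{proof}

\subsection{A central limit theorem uniform in the side information}

Take the product of $n$ copies of an even view $\omega$. Let $\omega^{(n)}$ be the view in which Bob holds all $n$ copies of $B$, and the reference has Majorana operators $\tilde\gamma_k=n^{-1/2}\sum_i\gamma_k^{(i)}$. This is a view because $\psi_R$ is Gaussian.

\begin{lemma}\label{lem:clt}
There are numbers $\delta_n\to0$, depending only on $r$, such that every even view satisfies $|I(\omega^{(n)})-J(K_\omega)|\le\delta_n$.
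\end{lemma}

\begin{proof}
Let $\omega'$ be a Gaussian view with the same profile. Its $n$-fold product is invariant when the copies of $R$ and of $B$ are mixed by the same rotation in $SO(n)$. So $\omega'^{(n)}$ is equivalent to $\omega'$, and $I(\omega'^{(n)})=J(K_\omega)$. It remains to compare $\omega^{(n)}$ with $\omega'^{(n)}$.

\emph{Notation.} Let $\tau$ be the normalized trace, and $\ip XY=\tau(X^\dagger Y)$. Let $\varrho$ and $\sigma$ be the densities of $\omega$ and $\omega_B$ with respect to $\tau$. Since $\sigma$ is even, it commutes with the $\gamma_k$. We work with operators compressed to the support of $\sigma$. We have $\varrho\le c\sigma$ with $c=4^r$, so $\Lambda=\sigma^{-1/2}\varrho\sigma^{-1/2}$ satisfies $0\le\Lambda\le c$. Expand it in ordered monomials:
\[
\Lambda=\sum_{S\subseteq[2r]}\gamma_S\lambda_S.
\]
Here $\lambda_S$ lies in Bob's algebra and has the parity of $|S|$. Also $\lambda_\emptyset=1$, and $\|\lambda_S\|\le c$ because $\lambda_S$ is a conditional expectation of $\gamma_S^\dagger\Lambda$. Put $\Omega=\sigma^{1/2}$ and $\Delta X=\sigma X\sigma^{-1}$, and let $\Lambda$ act by left multiplication. A \emph{moment of order $k$} is a number
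\begin{align}\label{eq:mom}
\ip{\Omega}{\Lambda f_1(\Delta)\Lambda\cdots f_{k-1}(\Delta)\Lambda\Omega},\qquad|f_l|\le1.
\end{align}

\emph{Step 1: $\omega$ and $\omega'$ agree in degree two.} The numbers $\tau(\sigma\lambda_S)$ depend only on $\psi_R$. For odd $Y$ we have $\omega(Y^\dagger\gamma_k)=\ip Y{\sigma^{1/2}\lambda_k\sigma^{1/2}}$ and $\ip YY_z=\ip Y{\frac{1+z}2Y\sigma+\frac{1-z}2\sigma Y}$. Therefore
\[
K_\omega(z)_{jk}=\Big\langle\lambda_j\Omega,\ \frac{2\Delta}{(1+z)+(1-z)\Delta}\,\lambda_k\Omega\Big\rangle.
\]
Distinct eigenvalues of $\Delta$ give linearly independent functions of $z$. So the profile determines $\ip{\lambda_j\Omega}{\Delta^{it}\lambda_k\Omega}$ for all real $t$. As $\lambda_j^\dagger=-\lambda_j$, it determines $\tau(\sigma\lambda_j(t)\lambda_k(t'))$, where $\lambda(t)=\sigma^{it}\lambda\sigma^{-it}$.

\emph{Step 2: corresponding moments of $\omega^{(n)}$ and $\omega'^{(n)}$ differ by $O_{r,k}(1/n)$.} Restricting the product state to the collective reference gives
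\[
\Lambda^{(n)}=\sum_{S_1,\dots,S_n\text{ disjoint}}n^{-\frac12\sum_i|S_i|}\prod_{i=1}^n\tilde\gamma_{S_i}\lambda^{(i)}_{S_i}.
\]
Indeed, the conditional expectation replaces each $\gamma_k^{(i)}$ by $\tilde\gamma_k/\sqrt n$ inside an antisymmetrized product.

Insert this sum into (\ref{eq:mom}). A term is indexed by sets $S_i^l$, with $i\le n$ and $l\le k$. Give copy $i$ the degree $d_i=\sum_l|S_i^l|$. Then $\sum_id_i\le2rk$, and the term has modulus at most $c^{2rk}n^{-\frac12\sum_id_i}$.

Suppose first that every $f_l$ has the form $x\mapsto x^{it}$. Up to a factor depending only on $n$ and the sets, the term is then
\[
\prod_i\tau\big(\sigma\lambda_{S_i^1}(t_1)\cdots\lambda_{S_i^k}(t_k)\big)
\]
for suitable times $t_l$. It vanishes if some $d_i$ is odd. By Step 1, it is the same for $\omega$ and $\omega'$ if all $d_i\in\{0,2\}$. Both statements extend to arbitrary $f_l$ by linearity, because the functions $x^{it}$ span all functions on the finite union of the two spectra.

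Consider a remaining term with $q$ copies of nonzero degree. It has $\sum_id_i\ge2q+2$, and there are $O_{r,k}(n^q)$ such terms. By the bound on the modulus, they contribute $O_{r,k}(1/n)$ in total.

\emph{Step 3: moments determine the information, uniformly.} For any even view,
\[
I(\omega)=H(R)-r+\frac{D}{\ln2},\qquad D=\tau(\varrho\ln\varrho-\varrho\ln\sigma).
\]
Replace $\Lambda$ by $(1-\eta)\Lambda+\eta$. This leaves $\sigma$ fixed. By continuity of $H(R|B)$, it changes $D$ by an amount that vanishes with $\eta$, uniformly in the view. The new moments are convex combinations of old moments of at most the same order and of constants. So we may assume $\eta\le\Lambda\le c$.

The unit vector $\xi=\Lambda^{1/2}\Omega$ has $\xi^\dagger\xi=\varrho$. The operator $x=\Lambda^{1/2}\Delta\Lambda^{1/2}$ multiplies by $\xi\xi^\dagger$ on the left and by $\sigma^{-1}$ on the right. Hence $D=\ip\xi{(\ln x)\xi}$. As in \cite{Pet86,YZ26}, we pass to resolvents, using $\ln x=\int_0^\infty(\frac x{1+sx}-\frac1{1+s})\,ds$:
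\[
D=\int_0^\infty\Big(\ip\Omega{\Lambda(\Delta^{-1}+s\Lambda)^{-1}\Lambda\Omega}-\frac1{1+s}\Big)ds.
\]
We have $|\frac x{1+sx}-\frac1{1+s}|\le\frac{x+x^{-1}}{(1+s)^2}$. Moreover $\ip\xi{x\xi}=\tau(\sigma\Lambda^2)\le c$ and $\ip\xi{x^{-1}\xi}=1$. So the integrand has modulus at most $(c+1)/(1+s)^2$, and we may restrict $s$ to a compact subinterval of $(0,\infty)$ with uniformly small error. There we expand
\[
(\Delta^{-1}+s\Lambda)^{-1}=\frac1{sc}\sum_{m\ge0}T\big((1-\Lambda/c)T\big)^m,\qquad T=\frac{sc}{\Delta^{-1}+sc}.
\]
Here $T$ is a function of $\Delta$ bounded by $1$, and the $m$-th summand has norm at most $(1-\eta/c)^m$. So the series can also be truncated uniformly.

To any accuracy, then, $D$ is a constant plus an integral of moments, with orders and total weight depending only on $r$ and the accuracy. We apply this to $\omega^{(n)}$ and $\omega'^{(n)}$ and use Step 2.
\end{proof}

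\subsection{Proof of Theorem \ref{th:main}}

Let $q=QIC^M(U,\rho,0)$. By Lemmas~\ref{lem:prof}(a) and~\ref{lem:comp}, each sequence in the theorem comes from a walk of Gaussian views with the indicated cost. By Lemma~\ref{lem:walk}, $q$ is at most the infimum.

For the converse, fix $n\ge2$ and choose a walk of cost at most $q+n^{-2}$. We first make it respect parity. Embed Bob's registers in qubits, give him one more qubit $F$, and put
\[
\hat\omega_j=\tfrac12\sum_{f=0}^1\Theta_R^f\,\omega_j\,\Theta_R^f\otimes|f\rangle\langle f|_F.
\]
Since $\psi_R$ is even, $\hat\omega_j$ is a view and $I(\hat\omega_j)=I(\omega_j)$. It commutes with $\Theta_R\otimes X_F$. Change Bob's basis so that $X_F$ becomes his parity operator. Then $\hat\omega_j$ is even, and the channels of the walk, extended by the identity on $F$, are covariant.

The original endpoints were already even. For them, the unitary that applies $\Theta_B$ controlled on $F$ maps $\hat\omega_j$ to $\omega_j\otimes\frac12 1_F$, and maps $X_F$ to $\Theta_BX_F$. So the new endpoints are equivalent to the old ones through covariant channels. We may therefore assume that the walk consists of even views and covariant channels.

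Now take $n$ copies of each view. Mix the references by a rotation in $SO(n)$ with first row $n^{-1/2}(1,\dots,1)$, and call the results $\tilde R_1,\dots,\tilde R_n$. Let $\omega_{j,k}$ be the view with reference $\tilde R_k$ in which Bob holds $\tilde R_1,\dots,\tilde R_{k-1}$ and the $n$ copies of his register in $\omega_j$.

For each $k$, the sequence $(\omega_{j,k})_j$ is a walk. The order relations follow by applying the original channels to every copy. At an endpoint the product state is Gaussian, and Bob can mix his own copies by the same rotation. This leaves the original endpoint together with uncorrelated modes.

By the chain rule, $\sum_kI(\omega_{j,k})=nI(\omega_j)$. So the costs of these $n$ walks sum to at most $nq+1/n$. Each is at least $q$, by Lemma~\ref{lem:walk}. Hence the first walk, whose views are the $\omega_j^{(n)}$, has cost at most $q+1/n$.

Put $K_j=K_{\omega_j}$. By Lemma~\ref{lem:prof}, these functions are admissible, are ordered as required, and have the right endpoints. By Lemma~\ref{lem:clt},
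\[
\tfrac12\sum_j|J(K_j)-J(K_{j-1})|\le q+\tfrac1n+M\delta_n.
\]
Since $\ell_z$ is monotone, the left side is the expression in the theorem. Letting $n\to\infty$ completes the proof.\qed

\section{Quantum Information Complexity of Gates}\label{sec:gates}

In this section the input is maximally mixed, and $Q_M(U)=QIC^M(U,\rho,0)$. An exact protocol for this input implements $U$ exactly on every input.

Purify by pairing each input Majorana operator with one of the reference. Then $G_R=0$ and $\ell_z(K)=-\ln\det(1-z^2K)$. In (\ref{eq:block}), the condition $\|G\|\le1$ becomes $LL^T\le1\pm G_B$. So $K\in\K$ is admissible exactly when $K\le1$. The endpoint profiles are constant: they are the projection $P$ onto Bob's Majorana coordinates, and $P'=O^TPO$.

The space splits orthogonally into lines on which $P$ and $P'$ agree, and planes on which they have rank one and make angles $\theta_i\in(0,\frac\pi2]$. We call the $\theta_i$ the \emph{angles of $U$}. For $0\le a,b\le\frac\pi4$, the gate $e^{i(aX\otimes X+bY\otimes Y)}$ has angles $2a$ and $2b$, with zeros omitted. The gate $\diag(1,1,1,e^{2i\theta})$ is equivalent under local unitaries to $e^{i\theta X\otimes X/2}$, which has the single angle $\theta$.

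For lower bounds we treat each $z$ separately. Let $m_M(z)$ be the minimum of $\sum_j|\ell_z(K_j)-\ell_z(K_{j-1})|$ over Hermitian \emph{matrices} $0\le K_j\le1$ with $P=K_0\le K_1\ge K_2\le\cdots$ and $K_M=P'$. It is continuous in $z$, and Theorem~\ref{th:main} gives
\begin{align}\label{eq:point}
Q_M(U)\ge\frac1{4\ln2}\int_0^1m_M(z)\frac{dz}{z^2}.
\end{align}
With a single angle, we may compute $m_M$ inside the corresponding plane. Indeed, $\ln\det$ is the sum of the contributions of a principal block and of its Schur complement, and both are monotone.

\subsection{An explicit protocol}

Put $w=\sqrt{1-z^2}$ and
\[
h(x)=\ln\frac{1+x/w}{1+xw},\qquad F(x)=\int_0^1h(x)\frac{dz}{z^2}.
\]
The function $h$ is increasing. Also $h(x)\le xz^2/w$, so $F(x)\le\frac\pi2x$.

For unit vectors $u,v\in\mathbb R^2$ at angle $\vartheta$, and $a,b\in[0,1]$, consider
\[
K^+=uu^T+a\,u_\perp u_\perp^T,\qquad K^-=(1-b)\,vv^T.
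\]
The difference $K^+-K^-=1-(1-a)u_\perp u_\perp^T-(1-b)vv^T$ has trace $a+b\ge0$. Computing its determinant gives
\begin{align}\label{eq:cond}
K^+\ge K^-\iff ab\ge(1-a)(1-b)\sin^2\vartheta.
\end{align}
If $\frac a{1-a}=x/w$ and $\frac b{1-b}=yw$, then
\begin{align}\label{eq:h}
\ell_z(K^+)=-\ln w^2+h(x),\qquad\ell_z(K^-)=-\ln w^2-h(y).
\end{align}

\begin{lemma}\label{lem:upper}
Let $x_0=x_M=0$ and $x_1,\dots,x_{M-1}\ge0$, with all $x_{j-1}x_j\le1$. If $\sum_j\arcsin\sqrt{x_{j-1}x_j}=\theta$, then $Q_M(\theta)\le\frac1{2\ln2}\sum_jF(x_j)$. For a Gaussian gate with several angles, the sum of such bounds over the angles is an upper bound.
\end{lemma}

\begin{proof}
We need rational substitutes for $w$. Put $w_0=1$ and $w_{k+1}=1-z^2/(1+w_k)$. These functions are positive on $[-1,1]$ and decrease to $w$. For $x>0$, consider the Hermitian tridiagonal matrix of size $k+1$ with diagonal $(1+x,2,\dots,2)$ and off-diagonal entries $\pm iz$. Eliminating from the bottom gives the pivots $1+w_0,\dots,1+w_{k-1},x+w_k$. So the matrix is positive definite for $|z|\le1$, and the first diagonal entry of its inverse is $1/(x+w_k)$. Rescaling the diagonal to $1$ shows that $1/(x+w_k)\in\K$.

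Choose unit vectors $u_0,\dots,u_M$ in the plane, turning by $\arcsin\sqrt{x_{j-1}x_j}$ at step $j$, from the range of $P$ to that of $P'$. Set
\[
K_j=u_ju_j^T+\frac{x_j}{x_j+w_k}\,u_{j\perp}u_{j\perp}^T\quad(j\text{ odd}),\qquad
K_j=\frac1{1+x_jw_k}\,u_ju_j^T\quad(j\text{ even}).
\]
These are admissible and have the right endpoints. Consecutive ones satisfy (\ref{eq:cond}) with equality. As $k\to\infty$, (\ref{eq:h}) shows that $\sum_j|\ell_z(K_j)-\ell_z(K_{j-1})|$ tends to $2\sum_jh(x_j)$. Dominated convergence applies because $0\le\ell_z\le-2\ln(1-z^2)$. For several angles, take direct sums.
\end{proof}

\subsection{Two and three messages}

\begin{theorem}
For $0<\theta<\frac\pi2$, we have $Q_2(\theta)=1$, and $Q_3(\theta)$ is given by \textup{(\ref{eq:three})}.
\end{theorem}

\begin{proof}
For $M=2$, the conditions $P,P'\le K_1\le1$ force $K_1=1$ on the plane, and this choice is admissible. Since $\int_0^1-\ln(1-z^2)\,dz/z^2=2\ln2$, the cost is $1$.

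For $M=3$, put $s=\sin\theta$. Lemma~\ref{lem:upper} with $x_1=x_2=s$ gives $Q_3\le F(s)/\ln2$. For the lower bound, fix $z$. The conditions $P\le K_1\le1$ and $0\le K_2\le P'$ force $K_1$ and $K_2$ to have the forms $K^+$ and $K^-$, with $\vartheta=\theta$. By (\ref{eq:h}), the sum to be minimized is $2h(x)+2h(y)$.

If $x$ or $y$ is infinite, then $h(x)+h(y)\ge h(\infty)=2h(1)\ge2h(s)$. Otherwise (\ref{eq:cond}) gives $xy\ge s^2$, and we may assume equality. Then
\[
e^{h(x)+h(y)}=\frac{1+(x+y)/w+s^2/w^2}{1+(x+y)w+s^2w^2}.
\]
This is increasing in $x+y$, because $(w^{-1}-w)(1-s^2)\ge0$. So the minimum is at $x=y=s$. Hence $m_3(z)=4h(s)$, and (\ref{eq:point}) matches the upper bound.

It remains to evaluate $F$. Substituting $z=\sin t$,
\[
F'(s)=\frac1{1-s^2}\int_0^{\pi/2}\Big(\frac1{1+s\cos t}-\frac s{s+\cos t}\Big)dt
=\frac{\frac\pi2-\theta-\sin\theta\,\ln\cot\frac\theta2}{\cos^3\theta}.
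\]
Thus $F(\sin\theta)$ and the bracket in (\ref{eq:three}) have the same derivative in $\theta$. Both vanish as $\theta\to0$.
\end{proof}

\subsection{Weak gates with any number of messages}

\begin{theorem}
Fix $M\ge3$ and the number of qubits of each party. Let $U$ be Gaussian, and let $\theta$ be the sum of its angles. As $\theta\to0$,
\[
(1-o(1))\,\frac{\pi\theta}{4\ln2}\sec\frac\pi M\ \le\ Q_M(U)\ \le\ \frac{\pi\theta}{4\ln2}\sec\frac\pi M.
\]
The upper bound holds for all $\theta$.
\end{theorem}

\begin{proof}
For the upper bound, it suffices to treat one angle. Take $x_j=t\sin^2(\pi j/M)$ in Lemma~\ref{lem:upper}, and increase $t$ from $0$ until the total angle is $\theta$. Then
\[
\theta\ge\sum_j\sqrt{x_{j-1}x_j}=\cos\frac\pi M\,\sum_jx_j,
\]
and we conclude using $F(x)\le\frac\pi2x$.

For the lower bound, recall that $\int_0^1dz/w=\frac\pi2$. By (\ref{eq:point}) and Fatou's lemma, it suffices to show, for each $z\in(0,1)$, that
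\begin{align}\label{eq:goal}
\liminf_{\theta\to0}\frac{m_M(z)}\theta\ge\frac{2z^2}w\sec\frac\pi M.
\end{align}
Take a sequence of gates along which $m_M(z)/\theta$ has a finite limit, and take minimizing matrices $K_j$. Each step costs at least $z^2\|K_j-K_{j-1}\|_1$. So along a subsequence,
\[
\frac{K_j-P}\theta\longrightarrow\begin{pmatrix}A_j&X_j^\dagger\\X_j&-B_j\end{pmatrix}\quad\text{on }\ker P\oplus\operatorname{ran}P.
\]
Here $A_j,B_j\ge0$, because $0\le K_j\le1$. All blocks vanish at $j=0$. At $j=M$ we have $A_M=B_M=0$ and $\|X_M\|_1=1$.

Put $\alpha_j=\Tr A_j$ and $\beta_j=w^{-2}\Tr B_j$. Let $p_j=|\alpha_j-\alpha_{j-1}|$ and $q_j=|\beta_j-\beta_{j-1}|$. Linearizing $\ell_z$ at $P$ gives $m_M(z)/\theta\to z^2\sum_j(p_j+q_j)$. Each increment of the block matrix is semidefinite, so $\|X_j-X_{j-1}\|_1\le w\sqrt{p_jq_j}$. Therefore
\begin{align}\label{eq:pq}
\sum_j\sqrt{p_jq_j}\ge\frac1w.
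\end{align}

Now put $s_j=\alpha_j+\beta_j$, so that $s_0=s_M=0$. At each step the nonnegative quantities $\alpha$ and $\beta$ move in opposite directions. Hence $|p_j-q_j|=|s_j-s_{j-1}|$. Moreover, one of $p_j,q_j$ is at most $s_j$ and the other is at most $s_{j-1}$. It follows that
\[
|\sqrt{p_j}-\sqrt{q_j}|\ge|\sqrt{s_j}-\sqrt{s_{j-1}}|,\qquad\sum_j(p_j+q_j)\le2\sum_js_j.
\]
The Laplacian of a path with $M$ edges and both ends fixed has least eigenvalue $2(1-\cos\frac\pi M)$. So
\[
\sum_j(\sqrt{p_j}-\sqrt{q_j})^2\ge2\Big(1-\cos\frac\pi M\Big)\sum_js_j\ge\Big(1-\cos\frac\pi M\Big)\sum_j(p_j+q_j).
\]
This rearranges to $\cos\frac\pi M\sum_j(p_j+q_j)\ge2\sum_j\sqrt{p_jq_j}$. With (\ref{eq:pq}), it proves (\ref{eq:goal}).
\end{proof}

\subsection{No finite number of messages is optimal}

\begin{theorem}
For $0<\theta<\frac\pi2$ and every $M\ge2$,
\[
Q_M(\theta)>\inf_{M'}Q_{M'}(\theta)=\frac1{\ln2}\int_0^1\operatorname{arsinh}\Big(\frac{z^2\sin\theta}{2\sqrt{1-z^2}}\Big)\frac{dz}{z^2}.
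\]
\end{theorem}

\begin{proof}
Put $c=\cos\frac\theta2$ and $s=\sin\frac\theta2$, so that $s<c$. Choose coordinates in which $P$ and $P'$ project onto $(c,-s)$ and $(c,s)$. With $X$ the Pauli matrix, the segment $K^g=\diag(c^2,s^2)+gcsX$, $-1\le g\le1$, joins $P$ to $P'$. Put
\[
D=\diag(d_1,d_2)=\diag(1-z^2c^2,\,1-z^2s^2),\qquad y=\sqrt{d_1/d_2},\qquad\zeta=\frac{z^2cs}{\sqrt{d_1d_2}}.
\]
The arsinh in the statement equals $\artanh\zeta$. For $0<z<1$ we have $s/c<y<1$.

\emph{Strict lower bound.} Fix $z\in(0,1)$ and matrices attaining $m_M(z)$. Write $N_j=D^{-1/2}(1-z^2K_j)D^{-1/2}$ in the basis $e_\pm=(1,\pm1)/\sqrt2$. This sequence goes from $\diag(1+\zeta,1-\zeta)$ to $\diag(1-\zeta,1+\zeta)$. Both terms of
\[
\ln\det N=\ln N_{++}+\ln(\det N/N_{++})
\]
are monotone in $N$, so $m_M(z)$ is the sum of their total variations. Hence $m_M(z)\ge4\artanh\zeta$.

Suppose equality holds. Then $N_{++}$ never increases. By the same argument with the indices exchanged, $N_{--}$ never decreases. So every upward step of $K_j$ is supported on $D^{1/2}e_+\propto(y,1)$, and every downward step on $(y,-1)$. But $0\le K_j\le1$, so the first nonzero step away from $P$ is supported on $(s,c)$ if it is upward, and on $(c,-s)$ if it is downward. Both contradict $s/c<y<1$. Thus $m_M(z)>4\artanh\zeta$ on $(0,1)$, and (\ref{eq:point}) shows that $Q_M(\theta)$ strictly exceeds the stated value.

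\emph{Approaching the bound.} The matrix function
\[
V=\frac{cs}2\begin{pmatrix}y&1\\1&1/y\end{pmatrix}
\]
satisfies $V\ge0$ and $V\ge csX$. The cone $\K$ contains $A/(1-x^2z^2)$ for real $A\ge0$ and $0\le x<1$. Differentiating in $x^2$ at $0$ and using Weierstrass's theorem, we see that the span of these functions is dense among the even, continuous, real symmetric functions on $[-1,1]$. So for any $\eta'>0$ there are bounded $V_1,V_2\in\K$ with $V\le V_1-V_2\le V+\eta'$.

Fix a small $\eta>0$. For $|g|\le1-2\eta$ we have $K^g<1$. For small $\delta$ we cross this part of the segment by repeating the admissible steps
\[
K^g+\delta V_2\ \le\ K^g+\delta V_1\ \ge\ K^{g+\delta}+\delta V_2.
\]
Adding $\delta V_2$ at the start and removing it at the end costs $O(\delta)$. Let $\delta\to0$ and then $\eta'\to0$. The total variation of $\ell_z/z^2$ tends, uniformly in $z$, to
\[
\int\Tr\big[(1-z^2K^g)^{-1}(2V-csX)\big]dg=\frac1{z^2}\int\frac{2\zeta\,dg}{1-\zeta^2g^2}\le\frac{4\artanh\zeta}{z^2}.
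\]
Finally, join $P$ to $K^{-1+2\eta}=(1-\eta)P+\eta P'$ through $(1-\eta)P+\eta1$, and do likewise at $P'$. By dominated convergence, these steps cost $o(1)$ as $\eta\to0$. After inserting trivial steps to restore alternation, Theorem~\ref{th:main} applies.
\end{proof}

\section{Conclusion}

For Gaussian gates on Gaussian inputs, the additivity of information cost determines the form of optimal protocols, and it does so for each number of messages separately. For the controlled phase on the maximally mixed input, this gave the exact cost with three messages, and the exact value of every further message at weak coupling.

Several questions remain. We have no closed form for $Q_M(\theta)$ at a fixed angle when $M\ge4$, and we do not know how fast it converges. The bound (\ref{eq:point}) ignores that profiles are analytic in $z$, so it need not be tight there. Our method does not treat non-Gaussian gates such as the partial swap. Does a secant law hold for them at weak coupling? Finally, Lemma~\ref{lem:clt} uses the finite dimension of the reference. A version with an energy constraint would be the first step toward the same results for bosonic gates.

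\begin{thebibliography}{99}
\small

\bibitem{Ame03} Y. Ameur. \textit{The Calder\'on problem for Hilbert couples.} Arkiv f\"or Matematik 41 (2003).

\bibitem{AM03} H. Araki and H. Moriya. \textit{Equilibrium statistical mechanics of fermion lattice systems.} Reviews in Mathematical Physics 15 (2003).

\bibitem{Ber07} D. W. Berry. \textit{Implementation of multipartite unitary operations with limited resources.} Physical Review A 75 (2007): 032349.

\bibitem{BGKMT15} M. Braverman, A. Garg, Y. K. Ko, J. Mao and D. Touchette. \textit{Near-optimal bounds on bounded-round quantum communication complexity of disjointness.} FOCS 2015.

\bibitem{BGPW13} M. Braverman, A. Garg, D. Pankratov and O. Weinstein. \textit{From information to exact communication.} STOC 2013.

\bibitem{Bra05} S. Bravyi. \textit{Lagrangian representation for fermionic linear optics.} Quantum Information and Computation 5 (2005).

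\bibitem{CDKL01} J. I. Cirac, W. D\"ur, B. Kraus and M. Lewenstein. \textit{Entangling operations and their implementation using a small amount of entanglement.} arXiv:quant-ph/0007057.

\bibitem{EJPP00} J. Eisert, K. Jacobs, P. Papadopoulos and M. B. Plenio. \textit{Optimal local implementation of non-local quantum gates.} arXiv:quant-ph/0005101.

\bibitem{GN14} Y. Geng and C. Nair. \textit{The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages.} IEEE Transactions on Information Theory 60 (2014).

\bibitem{Hud73} R. L. Hudson. \textit{A quantum-mechanical central limit theorem for anti-commuting observables.} Journal of Applied Probability 10 (1973).

\bibitem{Lie90} E. H. Lieb. \textit{Gaussian kernels have only Gaussian maximizers.} Inventiones Mathematicae 102 (1990).

\bibitem{MI11} N. Ma and P. Ishwar. \textit{Some results on distributed source coding for interactive function computation.} IEEE Transactions on Information Theory 57 (2011).

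\bibitem{Pet86} D. Petz. \textit{Quasi-entropies for finite quantum systems.} Reports on Mathematical Physics 23 (1986).

\bibitem{SS26} L. Schmitt and D. Sutter. \textit{Essentially optimal gate teleportation.} arXiv:2608.24345.

\bibitem{Tou14} D. Touchette. \textit{Quantum information complexity and amortized communication.} arXiv:1404.3733.

\bibitem{WSM17} E. Wakakuwa, A. Soeda and M. Murao. \textit{A coding theorem for bipartite unitaries in distributed quantum computation.} arXiv:1505.04352.

\bibitem{WSM19} E. Wakakuwa, A. Soeda and M. Murao. \textit{Complexity of causal order structure in distributed quantum information processing: more rounds of classical communication reduce entanglement cost.} Physical Review Letters 122 (2019): 190502.

\bibitem{Win16} A. Winter. \textit{Tight uniform continuity bounds for quantum entropies.} Communications in Mathematical Physics 347 (2016).

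\bibitem{WGC06} M. M. Wolf, G. Giedke and J. I. Cirac. \textit{Extremality of Gaussian quantum states.} Physical Review Letters 96 (2006): 080502.

\bibitem{YZ26} P. Yao and Y. Zhou. \textit{Information potential: a variational approach to quantum information complexity.} arXiv:2609.39328.

\end{thebibliography}
\end{document}
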